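# Set-Theoretic Completeness of Sahlqvist Axioms for Two Agents Is as Hard as Second-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the event-based approach to knowledge, an agent is described by an operator on sets of worlds. The operator comes from an accessibility relation exactly if it commutes with arbitrary intersections. Aumann showed that the finitary axioms of **S5** imply this infinitary property, and Halpern showed that those of **S4** and **K45** do not. We ask which finitary axioms do. For a single agent with positive introspection, they are exactly the ones that imply symmetry, and this is decidable for finite sets of axioms. For two agents, one satisfying **S5** and the other **K45**, the question is many-one equivalent to validity in full second-order logic. This holds even if all the axioms are Sahlqvist formulas, so that their Kripke frames are first-order definable. It follows that there is a bimodal Sahlqvist logic whose neighborhood frames are all Kripke frames if and only if the continuum hypothesis holds. We also obtain a bimodal Sahlqvist logic whose constant-domain first-order logic is recursively enumerable over Kripke frames, but as hard as second-order logic over neighborhood frames.

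## 1 Introduction

What an agent knows can be described by an accessibility relation on a set $W$ of worlds. It can also be described, as is common in economics, by an operator $K$ that takes each event $E\subseteq W$ to the event that the agent knows $E$. Halpern [1999] calls a result that leads from the second description back to the first a *set-theoretic completeness theorem*. Such a theorem lists axioms for $K$ and says that every operator satisfying them comes from a relation of the appropriate kind.

An operator comes from a relation if and only if it satisfies Halpern's axiom

- **A5.** $K(\bigcap_{j\in J}E_j)=\bigcap_{j\in J}K(E_j)$ for every family of events.

This axiom is infinitary, so it has no counterpart in propositional modal logic. Sometimes it is redundant. Aumann [1999] showed that it follows from the finitary axioms of **S5**. Halpern gave a direct proof, together with examples showing that it follows neither from **S4** nor from **K45**.

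Call a set of finitary axioms *set-theoretically complete* if it implies A5. In the terminology of modal logic, this says that every neighborhood frame for the axioms is a Kripke frame. Which sets of axioms have this property?

The usual explanation for Aumann's theorem is symmetry. Jónsson and Tarski [1951] showed that an operator with a conjugate (roughly, a converse) preserves all joins, and a symmetric operator is its own conjugate. The same fact lies behind Prior's [1956] derivation of the Barcan formula in quantified **S5**. We show that in two settings there is no other explanation.

- For one agent with positive introspection, a set of axioms is set-theoretically complete if and only if it implies symmetry (Theorem 3.1).
- For logics with Craig interpolation, A5 holds in all Boolean algebras of events, rather than only in power sets, if and only if a conjugate is definable (Theorem 3.2).

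Our main result is that for two agents there can be no criterion of this kind.

> **Main theorem** (Theorem 5.2). Consider finite sets of positive axioms for two agents that include **S5** for the first agent and **K45** for the second. The problem of whether such a set is set-theoretically complete is many-one equivalent to validity in full second-order logic.

A *positive* axiom is an inclusion between terms built from variables and variable-free terms using only unions, intersections, and the possibility operators. This restriction is the point of the theorem. Thomason [1975] showed that arbitrary modal formulas can express second-order conditions on Kripke frames, so hardness for arbitrary axioms would be no surprise. Positive axioms, however, are Sahlqvist formulas [Sahlqvist 1975]. Their logics are canonical and Kripke complete, and on Kripke frames they say only first-order things. The theorem shows that once A5 is dropped, they recover the strength of second-order logic.

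The proof rests on a transfer theorem (Theorem 4.4). For every modal formula $\delta$ we construct positive axioms under which a single nonprincipal ultrafilter forces $\delta$ to be valid on a designated part of the model. The ultrafilter is first used to rule out nonstandard "finite" lists. Limits of these lists are then used to make every valuation appear inside the model, where a variable-free formula can test it.

Several earlier results are close to ours. Holliday and Litak [2019] and Andréka, Gyenis, and Németi [2016] showed that complete additivity is a first-order property of Boolean algebras with operators. So the version of our problem for arbitrary algebras is recursively enumerable, and the main theorem shows that it differs from the version for power sets. Large cardinals have appeared in modal logic through the size of Kripke frames [Kracht 1999] and through logics of normal topological spaces [Bezhanishvili et al. 2021]. Here they appear with Sahlqvist axioms and no side conditions on the models. Kocurek, Walsh, and Weiss [2026] showed that the first-order logic of Stalnaker's selection functions is not recursively axiomatizable. That semantics has the analogue of A5 built in. Our Theorem 5.4 goes the other way: it gives a first-order logic that is axiomatizable with A5 and not without it.

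Section 2 reviews the definitions, and Section 3 treats the two cases that have a simple answer. Section 4 proves the transfer theorem. Section 5 derives the main theorem and its consequences, and Section 6 concludes.

## 2 Operators and Axioms: A Review

We work in ZFC. A *model* is a nonempty set $W$ with an operator $K_i:2^W\to 2^W$ for each agent $i$, satisfying $K_iW=W$ and

- **A1.** $K_iE\cap K_iF=K_i(E\cap F)$.

We mostly use the dual *possibility operator* $P_iE=\neg K_i\neg E$, where $\neg$ is complementation. It preserves finite unions and $\emptyset$. We omit the subscript when we can.

The *filter* of agent $i$ at $w$ is $\{E: w\in K_iE\}$; it may be improper. The operator $K_i$ satisfies A5 if and only if all these filters are principal. This holds if and only if there is a relation $R$ such that $P_iE=\{w: wRv\text{ for some }v\in E\}$. If that is so for every agent, the model is *relational*, and we identify it with the corresponding frame.

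*Terms* are built from event variables and $W$ using $\neg$, $\cap$, $\cup$, and the $P_i$; they are modal formulas in set notation. A term is *closed* if it has no variables. It is *positive* if it is built from variables and closed terms using only $\cap$, $\cup$, and the $P_i$. An *axiom* is an inclusion between terms, required to hold for all values of the variables. It is *positive* if both terms are. An equation stands for two inclusions. A term $\delta$ is *valid* in a model if the axiom $W\subseteq\delta$ holds there.

The familiar axioms all have positive forms:

- **A2.** $E\subseteq PE$
- **A3.** $PPE\subseteq PE$
- **A4.** $PE\cap PF\subseteq P(E\cap PF)$
- **B.** $E\cap PF\subseteq P(F\cap PE)$

**S5** consists of A2–A4, **S4** of A2 and A3, and **K45** of A3 and A4. Adding $W\subseteq PW$ to **K45** gives **KD45**. Axiom A4 is equivalent to $PF\subseteq KPF$, and the symmetry axiom B is equivalent to $E\subseteq KPE$. So **S5** implies B.

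A set of axioms is *set-theoretically complete* if all its models are relational.

**Lemma 2.1** [Jónsson and Tarski 1951]**:** *A possibility operator that satisfies B comes from a symmetric relation.*

**Proof:** Let $wRv$ mean that $w\in P\{v\}$. Applying B to singletons shows that $R$ is symmetric. If $w\in PF$, then B with $E=\{w\}$ shows that $F\cap P\{w\}\ne\emptyset$, so $wRv$ for some $v\in F$. The converse holds because $P$ is monotone. ∎

We use two further known results. The first is Sahlqvist's theorem, by which the frames satisfying a positive axiom are defined by a first-order sentence. The second is the following.

**Theorem 2.2** [Thomason 1975]**:** *There are a one-agent term $\delta_0$ and a computable map $\sigma\mapsto\psi_\sigma$ from second-order sentences to one-agent terms such that $\sigma$ is valid if and only if $\psi_\sigma$ is valid in every frame in which $\delta_0$ is valid.*

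Thomason states this for monadic second-order sentences about one binary relation. Full second-order validity reduces to that case by the standard coding with a pairing function.

## 3 Two Cases with a Simple Answer

### 3.1 One Agent with Positive Introspection

Among operators that satisfy A3, Halpern's counterexamples reflect the general situation.

**Theorem 3.1:** *Let $\Sigma$ be a set of axioms for one agent, not necessarily positive, that includes A3. The following are equivalent:*

*(a) $\Sigma$ is set-theoretically complete;*

*(b) every model of $\Sigma$ satisfies B;*

*(c) every frame with at most three worlds that satisfies $\Sigma$ is symmetric.*

*In particular, (a) is decidable for finite $\Sigma$.*

**Proof:** Lemma 2.1 shows that (b) implies (a).

*(a) implies (c).* Suppose that a finite frame $(W,R)$ satisfies $\Sigma$, and that $xRy$ but not $yRx$. Let $U$ consist of $y$ and its successors. Since $R$ is transitive, $U$ is closed under $R$, and $x\notin U$.

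Put $W'=(W-U)\cup(U\times\mathbb N)$. For $E\subseteq W'$, let
$$E_n=(E\cap(W-U))\cup\{v\in U:(v,n)\in E\}.$$
Fix a nonprincipal ultrafilter on $\mathbb N$. Define $P'$ by putting $(v,n)\in P'E$ if $v\in P(E_n)$, and, for $w\in W-U$, putting $w\in P'E$ if $w\in P(E_n)$ for almost all $n$.

Let $\theta$ be a term, and write $\theta'$ for its value in $W'$. By induction on $\theta$, the sets $(\theta'(\bar E))_n$ and $\theta(\bar E_n)$ agree on $U$ for every $n$, because $U$ is closed under $R$. They agree everywhere for almost all $n$, because $W-U$ is finite. So $(W',P')$ is a model of $\Sigma$. It is not relational, since $x$ belongs to $P'(U\times\mathbb N)$ but to no $P'(U\times\{n\})$.

*(c) implies (b).* Suppose that a model of $\Sigma$ violates B. Call an event $O$ *open* if $O\subseteq KO$. Open events are closed under finite unions and intersections, and by A3 every $\neg PE$ is open. If $O$ is open and nonempty, then $O$ with the operator $E\mapsto O\cap PE$ is again a model of $\Sigma$, since intersecting with $O$ is a homomorphism.

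Let $Z_0=\neg PW$. We partition $PW$ into an open set $Z_1$ and a nonempty set $Z_2\subseteq P(Z_0\cup Z_1)$.

- If $PZ_0\ne\emptyset$, take $Z_2=PZ_0$ and $Z_1=PW-PZ_0$.
- If $PZ_0=\emptyset$, choose $E$ and $w\in E\cap P\neg PE$, and let $Z=PW\cap\neg E\cap\neg PE$. Then $\neg PE\subseteq KZ$. So $Z$ is open and $PW\cap\neg PE\subseteq PZ$. Hence $w\in PPZ\subseteq PZ$, while $w\notin Z$. Take $Z_2=PZ-Z$ and $Z_1=Z\cup(PW-PZ)$.

Let the *type* of a world $v$ be $\{i: v\in PZ_i\}$. It is $\emptyset$ on $Z_0$ and $\{1\}$ on $Z_1$. Let $\tau$ be minimal among the types that occur in $Z_2$, and restrict the model to the open set $O=\bigcap_{i\notin\tau}\neg PZ_i$. The type is constant on each $Z_i\cap O$, so the unions of these three sets are closed under the restricted operator. The nonempty ones among them are therefore the worlds of a frame that satisfies $\Sigma$. In this frame, $Z_2\cap O$ is related to $Z_0\cap O$ or to $Z_1\cap O$, and neither of these is related to it. ∎

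### 3.2 Arbitrary Algebras of Events

Axioms can also be interpreted in a Boolean algebra with operators $P_i$ that preserve finite joins. Call such an algebra a *$\Sigma$-algebra* if it satisfies $\Sigma$. The counterpart of A5 is *complete additivity*: $P$ preserves every join that exists.

The $\Sigma$-algebras have *superamalgamation* if the following holds. Any two of them, $\mathcal B$ and $\mathcal C$, with a common subalgebra $\mathcal A$, embed over $\mathcal A$ into a third, in such a way that whenever $b\in\mathcal B$ lies below $c\in\mathcal C$, some element of $\mathcal A$ lies between them. This is equivalent to Craig interpolation for the corresponding modal logic [Maksimova 1991; Madarász 1998]. Under this assumption, the theorem of Jónsson and Tarski has a converse.

**Theorem 3.2:** *Suppose that the $\Sigma$-algebras have superamalgamation, and let $P$ be one of their operators. Then $P$ is completely additive in every $\Sigma$-algebra if and only if there is a term $\eta(p)$ such that, in every $\Sigma$-algebra,*
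$$a\wedge Pc=0\iff c\le\eta(a).$$
*(This says that $\neg\eta$ is a conjugate of $P$.)*

**Proof:** Given $\eta$, we have $Pc\le b$ if and only if $c\le\eta(\neg b)$, so $P$ preserves joins.

For the converse, work in the free $\Sigma$-algebra on $p$ and $q$. Let $a=p\wedge\neg Pq$, and let $\mathcal A$ be the subalgebra generated by $a$. Call an element $c$ of an extension of $\mathcal A$ *unseen* if $a\wedge Pc=0$. The unseen elements form an ideal, and $q$ is unseen. We claim that $q$ lies below an unseen element of $\mathcal A$.

If not, some ultrafilter $u$ of $\mathcal A$ contains all elements above $q$ and no unseen element. For each $e\in u$, the element $e\wedge q$ is nonzero and unseen. By compactness, $\mathcal A$ has extensions $\mathcal B$ and $\mathcal C$ among the $\Sigma$-algebras, with elements $b\in\mathcal B$ and $c\in\mathcal C$ below all members of $u$, such that $b$ is not unseen and $c$ is nonzero and unseen. Enlarging $\mathcal B$, we may assume that it is existentially closed among the $\Sigma$-algebras.

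Let $0\ne b'\le b$ in $\mathcal B$. No $e\in\mathcal A$ satisfies both $b'\le e$ and $c\le\neg e$, because one of $e$ and $\neg e$ is in $u$. So in a superamalgam of $\mathcal B$ and $\mathcal C$, the unseen element $b'\wedge c$ is nonzero. By existential closure, $b'$ has a nonzero unseen element below it in $\mathcal B$. Thus $b$ is the join of the unseen elements below it. Complete additivity now makes $b$ unseen, a contradiction.

By the claim, there is a term $\eta$ such that $q\le\eta(p\wedge\neg Pq)$ and $(p\wedge\neg Pq)\wedge P\eta(p\wedge\neg Pq)=0$ hold identically. The first identity gives the forward implication in the theorem. The second, with $q=0$, gives the backward one. ∎

## 4 What One Nonprincipal Ultrafilter Can Force

We first prove the lower bound in a setting with many relations and one operator that may fail to be relational. Section 5 compresses this setting into two agents.

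### 4.1 Ultrafilter Structures

An *ultrafilter structure* consists of a nonempty set $W$, finitely many binary relations on $W$, and a map $k$ that assigns to each $w\in W$ an ultrafilter $kw$ on $W$. It is *nonprincipal* if some $kw$ is nonprincipal. Its operators are
$$\langle R\rangle E=\{w:\exists v\in E\ wRv\},\qquad R[E]=\{v:\exists w\in E\ wRv\},\qquad \langle k\rangle E=\{w:E\in kw\}.$$
Terms and positive axioms are defined as before, with these operators in place of the $P_i$. We also use named subsets of $W$, which are officially the domains $\langle R\rangle W$ of further relations. We write $R[w]$ for $R[\{w\}]$.

A relation $f$ is a total function if and only if it satisfies the positive axioms
$$W\subseteq\langle f\rangle W,\qquad \langle f\rangle E\cap\langle f\rangle F\subseteq\langle f\rangle(E\cap F).$$
These axioms are understood whenever we call a relation a function, and we then write $f^{-1}E$ for $\langle f\rangle E$. For an ultrafilter $U$, put
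$$fU=\{E:f^{-1}E\in U\},\qquad kU=\{E:\langle k\rangle E\in U\}.$$
Both are ultrafilters. We identify worlds with principal ultrafilters, so any string of function symbols and $k$'s can be applied to a world.

We always include a relation $\approx$. Positive axioms say that it is an equivalence relation, that it contains the other relations, and that $\langle k\rangle E\subseteq\langle\approx\rangle E$. The last axiom puts the class of $w$ in $kw$. Intersecting with a class therefore commutes with all the operators, so each class is an ultrafilter structure satisfying the same axioms. We call it a *component*. A structure is *connected* if it has only one component. In a connected structure, $\mathrm{some}(E)=\langle\approx\rangle E$ is $W$ if $E\neq\emptyset$, and is empty otherwise.

In connected structures, positive axioms can express the following kinds of conditions. Here $Z$, $Z'$, and $Z''$ are closed terms.

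1. $Z\subseteq Z'$, and $Z\ne\emptyset$.
2. Equations between strings, on a set $Z$. For example, "$ekx=kbx$ for all $x\in Z$" is $Z\cap\langle k\rangle e^{-1}E=Z\cap b^{-1}\langle k\rangle E$.
3. "For all $z\in Z$ and $z'\in Z'$ there is $x\in Z''$ with $fx=z$ and $f'x=z'$." This is $Z\cap\mathrm{some}(Z'\cap E)\subseteq f[Z''\cap f'^{-1}E]$.

Every condition below either is of one of these kinds or is written out as a positive axiom.

### 4.2 Forcing Finiteness

We want a set $Y$ that behaves like the set of all finite lists. Let $Y_0$ stand for the empty list, and let the function $d$ delete the last entry. By compactness, first-order conditions that allow arbitrarily long lists also allow "lists" that $d$ never exhausts. We use a nonprincipal ultrafilter to exclude these.

Take named sets $Y,Y_0,A,X$ and functions $b,d,e,r,\pi$, subject to the following conditions.

- **F1.** For all $w\in W$ and $y\in Y$, there is $a\in A$ with $ba=w$ and $\pi a=y$.
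- **F2.** If $a\in A$, then $X\in ka$, $\ bka=ba$, $\ \pi ka=\pi a$, $\ kka=ka$, and $dka=rka$.
- **F3.** If $x\in X$, then $dx\in X$, $\ \pi dx=d\pi x$, and $drx=rdx$.
- **F4.** If $x\in X$, $\pi x\notin Y_0$, and $d\pi x\notin Y_0$, then $erx=ex$, $\ dkx=dx$, and $ekx=kbx$.

Think of $x\in X$ as a sequence of worlds that has the same length as the list $\pi x$ and is tagged with a world $bx$. The function $e$ returns its last entry, $d$ deletes its last entry, and $r$ deletes its first. The ultrafilter $ka$ describes a sequence of successive draws from $kba$, and $kx$ redraws the last entry of $x$. The idea is that such an ultrafilter exists on sequences of any finite length, but not on infinite sequences.

We need a classical fact [de Bruijn and Erdős 1951; Katětov 1967].

**Lemma 4.1:** *If $s$ maps a set to itself and $U$ is an ultrafilter on that set with $sU=U$, then the set of fixed points of $s$ belongs to $U$.*

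**Proof:** Join $z$ to $sz$ whenever they differ. Every nonempty finite subgraph has at most as many edges as vertices, so it has a vertex of degree at most two. Hence all finite subgraphs are 3-colorable, and by compactness so is the whole graph. Some color class $Z$ is in $U$. Then $Z\cap s^{-1}Z$ is in $U$, and it consists of fixed points. ∎

**Lemma 4.2:** *In a connected nonprincipal ultrafilter structure satisfying F1–F4, for every $y\in Y$ there is $n\ge0$ with $d^ny\in Y_0$.*

**Proof:** Let $kw$ be nonprincipal, and suppose that $y\in Y$ has $d^ny\notin Y_0$ for all $n$. Choose $a$ as in F1, and let $U=ka$. By F2, the set
$$X'=\{x\in X:bx=w,\ \pi x=y\}$$
belongs to $U$. If $x\in X'$, then by F3 we have $d^nx\in X$ and $\pi d^nx=d^ny$. So F4 applies to $d^nx$ for every $n$.

Define $\xi:W\to W^{\mathbb N}$ by
$$\xi x=(ex,\ edx,\ ed^2x,\ \ldots),$$
and let $s$ be the shift on $W^{\mathbb N}$. Clearly $\xi dx=s\xi x$ for all $x$. For $x\in X'$, F3 and F4 give $ed^nrx=erd^nx=ed^nx$, so $\xi rx=\xi x$. Since $dU=rU$, it follows that
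$$s\xi U=\xi dU=\xi rU=\xi U.$$
By Lemma 4.1, $\xi U$ contains the set of constant sequences. In particular, $Z=\{x:ex=edx\}$ belongs to $U$.

Since $kU=U$, the set $\langle k\rangle Z$ also belongs to $U$. So there is $x\in X'$ with $Z\in kx$. As $dkx=dx$, the ultrafilter $kx$ contains $Z\cap d^{-1}\{dx\}$. On this set, $e$ has the constant value $edx$. Thus $ekx$ is principal. But $ekx=kbx=kw$, a contradiction. ∎

### 4.3 Forcing All Valuations to Appear

Fix a one-agent term $\delta$ with variables $E_1,\dots,E_m$. Let $C=\{0,1\}^m$, so that a valuation is a coloring of worlds by elements of $C$. Add a named set $G$ and a relation $S$. The *core* of a structure is the frame consisting of $G$ and the restriction of $S$ to $G$. We want to force $\delta$ to be valid in the core.

Add named sets $L,O,H$ and, for each $c\in C$, a named set $L_c$ and a relation $T_c$. Think of $l\in L$ as a coloring of the entries of the list $\pi l$. Then $T_c[l]$ is the set of entries with color $c$, and $l\in L_c$ says that the last entry has color $c$. Elements of $H$ are limits of such colorings. For all distinct $c,c'\in C$, we require the following.

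- **L1.** $d[Y]\subseteq Y$, and $Y_0\subseteq\pi[L-\bigcup_{c}\langle T_c\rangle W]$.
- **L2.** $(Y-Y_0)\cap d^{-1}\pi[L\cap E]\subseteq\pi[L\cap L_c\cap d^{-1}E]$.
- **L3.** $L_c\cap\langle T_c\rangle E\subseteq d^{-1}\langle T_c\rangle E\cup\pi^{-1}e^{-1}E$, and $L_c\cap\langle T_{c'}\rangle E\subseteq d^{-1}\langle T_{c'}\rangle E$.
- **L4.** $O\neq\emptyset$, $\ O\subseteq\langle k\rangle Y$, and $O\cap\langle k\rangle\pi[L\cap E]\subseteq\mathrm{some}(H\cap\langle k\rangle E)$.

By L1, an empty list has a coloring that colors nothing. L2 says that if $y\in Y-Y_0$, $l\in L$, and $\pi l=dy$, then there is $l'\in L\cap L_c$ with $\pi l'=y$ and $dl'=l$. L3 says that this $l'$ has $T_c[l']\subseteq T_c[l]\cup\{ey\}$ and $T_{c'}[l']\subseteq T_{c'}[l]$.

Finally, add named sets $V_c$ for $c\in C$, and let $V=\bigcup_cV_c$. This set will hold a colored copy of the core for each $h\in H$. For a subterm $\theta$ of $\delta$, let $\theta^*$ be the closed term obtained by replacing $P$ with $\langle S\rangle$ and each $E_i$ with $\bigcup_{c_i=1}V_c$.

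- **V1.** $G\ne\emptyset$, $\ e[V]\subseteq G$, and for all $h\in H$ and $g\in G$ there is $v\in V$ with $bv=h$ and $ev=g$.
- **V2.** $V_c\cap e^{-1}E\subseteq b^{-1}\langle k\rangle\langle T_c\rangle E$ for each $c\in C$.
- **V3.** $S[G]\subseteq G$, $\ S[V]\subseteq V$, $\ V\cap\langle S\rangle b^{-1}E\subseteq b^{-1}E$, and $V\cap\langle S\rangle e^{-1}E=V\cap e^{-1}\langle S\rangle E$.
- **V4.** $V\subseteq\delta^*$.

V4 is positive whatever $\delta$ is, because $\delta^*$ is closed. Let $\Gamma(\delta)$ consist of F1–F4, L1–L4, V1–V4, and the axioms for $\approx$ and the functions. It is a finite set of positive axioms, computable from $\delta$.

**Lemma 4.3:** *The term $\delta$ is valid in the core of every connected nonprincipal ultrafilter structure that satisfies $\Gamma(\delta)$.*

**Proof:** Let $f:G\to C$ be a valuation, and extend it arbitrarily to $W$. Let
$$Z=\{l\in L: T_c[l]\subseteq f^{-1}\{c\}\text{ for all }c\in C\}.$$

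We show that every $y\in Y$ is in $\pi[Z]$, by induction on the least $n$ with $d^ny\in Y_0$. Such an $n$ exists by Lemma 4.2. The case $n=0$ is L1. If $n>0$, then $dy=\pi l$ for some $l\in Z$. Apply L2 with $c=f(ey)$ to get $l'$ with $\pi l'=y$. By L3, $l'\in Z$.

Choose $o\in O$. Since $Y\in ko$, we have $\pi[Z]\in ko$. By L4, there is $h\in H$ with $Z\in kh$.

Let $V^h=\{v\in V:bv=h\}$, and suppose that $v\in V^h\cap V_c$. By V2, the set $\langle T_c\rangle\{ev\}$ belongs to $kh$, so it meets $Z$. Hence $f(ev)=c$. Thus each $v\in V^h$ lies in exactly one $V_c$, namely the one with $c=f(ev)$.

By V3, each $v\in V^h$ satisfies $S[v]\subseteq V^h$ and $e[S[v]]=S[ev]$. An induction on subterms $\theta$ now shows that, for $v\in V^h$, we have $v\in\theta^*$ if and only if $ev$ belongs to the value of $\theta$ in the core under $f$. By V1, $e$ maps $V^h$ onto $G$. So by V4, the value of $\delta$ under $f$ is $G$. ∎

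### 4.4 The Transfer Theorem

**Theorem 4.4:** *The term $\delta$ is valid in a frame $(G,S)$ if and only if $(G,S)$ is the core of a connected nonprincipal ultrafilter structure that satisfies $\Gamma(\delta)$. This structure can be chosen so that some $kw$ contains countably many sets with empty intersection.*

**Proof:** One direction is Lemma 4.3. For the other, suppose that $\delta$ is valid in $(G,S)$. Start with $G$ and the following sets, taken to be pairwise disjoint.

- $Y$ is the set of finite lists of elements of $G$, and $Y_0\subseteq Y$ contains only the empty list.
- $L$ is the set of finite lists of elements of $G\times C$. The map $\pi:L\to Y$ forgets the colors.
- $H$ is the set of all maps $h:Y\to L$ with $\pi h(y)=y$ for all $y$.
- $V=H\times G$, and $O=\{o\}$.

Let $W$ be the least set that includes these sets and contains the formal expressions
$$\mathsf a(w,y)\qquad\text{and}\qquad\mathsf x(w,y;w_1,\dots,w_n)$$
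whenever $y\in Y$ has length $n$ and $w,w_1,\dots,w_n\in W$. Let $A$ and $X$ be the sets of expressions of the two kinds. Let $\approx$ be the universal relation. Wherever a function or $k$ is not specified below, it sends a world to itself.

*Lists and colorings.* On nonempty lists in $Y$ or $L$, the function $d$ deletes the last entry. On nonempty lists in $Y$, the function $e$ returns the last entry. Let $L_c$ be the set of lists in $L$ whose last entry has color $c$, and let $lT_cg$ hold if $(g,c)$ occurs in $l$. Then L1–L3 hold.

The sets $\{y:g\text{ occurs in }y\}$ for $g\in G$, together with the sets $\{y:y\text{ has length at least }n\}$ for $n\in\mathbb N$, have the finite intersection property. Let $u$ be an ultrafilter on $Y$ that contains them all. Let $ko$ be $u$, viewed as an ultrafilter on $W$. It contains countably many sets with empty intersection, so the structure is nonprincipal.

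For $h\in H$, let $kh$ be the image of $u$ under $h$. If $\pi[L\cap E]\in u$, choose $h\in H$ with $h(y)\in E$ for all $y\in\pi[L\cap E]$. Then $E\in kh$. This gives L4.

*Copies of the core.* Put $b(h,g)=h$ and $e(h,g)=g$. Extend $S$ by letting $(h,g)\,S\,(h,g')$ whenever $gSg'$. Then V1 and V3 hold.

Given $(h,g)$, the world $g$ occurs in $u$-almost every list. As $C$ is finite, there is a color $c$ such that $(g,c)$ occurs in $h(y)$ for $u$-almost all $y$. Choose one such $c$, and put $(h,g)$ in $V_c$. Then V2 holds. V4 holds because each $\{h\}\times G$ is a copy of $(G,S)$ carrying a valuation, and $\delta$ is valid in $(G,S)$.

*Sequences.* On expressions of both kinds, $b$ returns $w$ and $\pi$ returns $y$. This gives F1. For $x=\mathsf x(w,y;w_1,\dots,w_n)$ with $n\geq1$, put
$$dx=\mathsf x(w,dy;w_1,\dots,w_{n-1}),\qquad rx=\mathsf x(w,dy;w_2,\dots,w_n),\qquad ex=w_n.$$
Then F3 holds, and $erx=ex$ when $n\ge2$.

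We define $k$ on expressions by recursion on their depth, so $kw$ is already defined when we reach an expression with first argument $w$. Write $\forall^*z$ for "for $kw$-almost all $z$". For $x$ as above, and for $a=\mathsf a(w,y)$ with $y$ of length $n\ge0$, let
$$E\in kx\iff\forall^*z\ \ \mathsf x(w,y;w_1,\dots,w_{n-1},z)\in E,$$
$$E\in ka\iff\forall^*z_1\cdots\forall^*z_n\ \ \mathsf x(w,y;z_1,\dots,z_n)\in E.$$
The first clause gives $dkx=dx$ and $ekx=kw$, so F4 holds.

The second clause gives $X\in ka$, $bka=w$, and $\pi ka=y$. The remaining two equations of F2 are trivial for $n=0$. For $n\ge1$, they follow by dropping a vacuous quantifier. In the condition for $E\in kka$, the variable $z_n$ is unused and a final quantifier $\forall^*z$ takes its place, so $kka=ka$. In the conditions for $E\in dka$ and $E\in rka$, the unused variables are $z_n$ and $z_1$, respectively. Both conditions therefore say that $E\in k\,\mathsf a(w,dy)$. ∎

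F1 ranges over all worlds, including those introduced to satisfy the other axioms. This is why the construction needs a recursion. It is also why a nonprincipal ultrafilter at *any* world is enough to force $\delta$.

## 5 Two Agents

A *two-agent system* is a finite set of positive axioms for $P_1$ and $P_2$ that includes **S5** for agent 1 and **K45** for agent 2. The language has no named events.

### 5.1 Coding Ultrafilter Structures

We code an ultrafilter structure as a graph, in the manner of the usual simulations of many modalities by few [Kracht and Wolter 1999]. The extra requirement here is that the coding must introduce no new way for A5 to fail.

Let $\mathcal S$ be an ultrafilter structure with relations $R_1,\dots,R_n$. Form an undirected graph with the following *main* vertices:

- each world $w$ of $\mathcal S$, with label 1;
- a twin $\hat w$ of each world $w$, with label 2, adjacent to $w$;
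- for each $i$ and each $(w,v)\in R_i$, two new vertices $z$ and $z'$, with labels $2i+1$ and $2i+2$ and edges $wz$, $zz'$, and $z'v$.

Attach to each main vertex with label $j$ a path of $j$ new vertices, called *marked*.

The model $M(\mathcal S)$ has a world $(z,z')$ for each ordered pair of adjacent vertices. It also has a world $z^\bullet$ for each vertex $z$ that is marked or has label 1 or 2. The *cell* of $z$ consists of the worlds $(z,z')$, together with $z^\bullet$ if it exists. Agent 1's relation is the partition into cells. Agent 2's filters are as follows.

- At $(z,z')$, the filter is generated by the set $\{(z,z'),(z',z)\}$.
- At $z^\bullet$ with $z$ marked, it is the improper filter.
- At $\hat w^\bullet$, it is generated by $\{\hat w^\bullet\}$.
- At $w^\bullet$, it is the image of $kw$ under $v\mapsto\hat v^\bullet$.

Agent 2 satisfies **K45**. This needs checking only at the worlds $w^\bullet$. There the filter is an ultrafilter containing the set of worlds $\hat v^\bullet$, and on that set $P_2E$ agrees with $E$. Both A3 and A4 follow.

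The labels can be defined by closed terms. Identify a set of vertices with the union of their cells. The operator $P_1P_2$ adds to such a set its neighbors. If the set contains twins, it may also add further vertices with label 1. Define
$$M_0=\neg P_1K_2\emptyset,\qquad M_{j+1}=P_1P_2M_j-(M_0\cup\dots\cup M_j).$$
Then $M_0$ is the set of main vertices, and for $j\geq1$, $M_j$ is the set of $j$th vertices of the attached paths. Put $M_{j,j}=M_j$, and $M_{i,j}=M_i\cap P_1P_2M_{i+1,j}$ for $i<j$. Then $M_{0,j}$ is the set of main vertices whose path has length at least $j$. So
$$\Lambda_j=M_{0,j}-M_{0,j+1}$$
is the set of vertices with label $j$. Let
$$D=\Lambda_1\cap K_2\Lambda_2,\qquad\hat D=\Lambda_2\cap K_2\Lambda_2,\qquad QE=\neg D\cap P_2E,\qquad N=P_1QP_1.$$
In $M(\mathcal S)$, the set $D$ consists of the worlds $w^\bullet$, and $\hat D$ consists of the worlds $\hat w^\bullet$. The operator $Q$ comes from a symmetric relation. The event $NE$ is the union of the cells that meet $E$ and the cells adjacent to them.

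Next, put
$$JE=\hat D\cap N(D\cap E),\qquad J'E=D\cap N(\hat D\cap E),\qquad\langle k\rangle^\#E=D\cap P_2JE,$$
$$\langle R_i\rangle^\#E=D\cap N\bigl(\Lambda_{2i+1}\cap N(\Lambda_{2i+2}\cap N(D\cap E))\bigr).$$
Define $R_i^\#[E]$ in the same way, with the two labels exchanged. When $w$ is identified with $w^\bullet$, the operators marked $\#$ are exactly those of $\mathcal S$.

Translate a term $\theta$ for ultrafilter structures into a two-agent term $\theta^\#$ as follows. Replace each variable $E$ by $D\cap E$, replace $W$ by $D$, take complements relative to $D$, and use the operators marked $\#$. This translation preserves positivity.

Given a finite set $\Gamma$ of positive axioms for ultrafilter structures, let $\Sigma(\Gamma)$ be the two-agent system consisting of

1. **S5** for $P_1$, **K45** for $P_2$, and B for $Q$;
2. $D\subseteq K_2JD$ and $J'E\cap J'F\subseteq J'(E\cap F)$;
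3. $D\subseteq\langle k\rangle^\#D$ and $\langle k\rangle^\#E\cap\langle k\rangle^\#F\subseteq\langle k\rangle^\#(E\cap F)$;
4. the translations of the axioms in $\Gamma$.

**Lemma 5.1:**

*(a) If $\mathcal S$ satisfies $\Gamma$, then $M(\mathcal S)$ satisfies $\Sigma(\Gamma)$.*

*(b) Suppose that in a model of $\Sigma(\Gamma)$, some agent's filter at $w$ is nonprincipal. Then $w\in D$, the operators marked $\#$ make $D$ an ultrafilter structure satisfying $\Gamma$, and $kw$ is nonprincipal.*

**Proof:** Part (a) follows from the description above, noting that $J$ and $J'$ come from the bijection $w^\bullet\mapsto\hat w^\bullet$.

For (b), Lemma 2.1 shows that $P_1$ and $Q$ come from symmetric relations, and hence so does $N$. Outside $D$, the operator $P_2$ agrees with $Q$. So the filter in question is agent 2's, and $w\in D$.

Since $N$ comes from a symmetric relation, $\langle R_i\rangle^\#$ and $R_i^\#[\cdot]$ come from a relation on $D$ and its converse. For $v\in D$, let $kv=\{E\subseteq D:v\in\langle k\rangle^\#E\}$. This is an ultrafilter, by item 3 and the fact that $\langle k\rangle^\#$ preserves finite unions and $\emptyset$. The resulting structure satisfies $\Gamma$ by item 4.

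Suppose that $kw$ is principal, say at $v$. Then $w\notin P_2J(D-\{v\})$. By item 2, agent 2's filter at $w$ contains $JD=J\{v\}\cup J(D-\{v\})$. So it contains $J\{v\}$. If $z$ and $z'$ were distinct elements of $J\{v\}$, we would have $v\in J'\{z\}\cap J'\{z'\}\subseteq J'\emptyset=\emptyset$. Thus $J\{v\}$ has at most one element. A filter that contains a finite set is principal, so we have a contradiction. ∎

### 5.2 The Main Theorem

**Theorem 5.2:** *The set of set-theoretically complete two-agent systems is many-one equivalent to the set of valid second-order sentences. More precisely, from a second-order sentence $\sigma$ we can compute a two-agent system $\Sigma_\sigma$ such that*

*(a) if $\sigma$ is valid, then every model of $\Sigma_\sigma$ is relational;*

*(b) if $\sigma$ is not valid, then $\Sigma_\sigma$ has a model in which A5 fails for a countable family of events.*

**Proof:** Take $\delta_0$ and $\psi_\sigma$ from Theorem 2.2. Let $\psi'$ be the closed term obtained from $\psi_\sigma$ by replacing $P$ with $\langle S\rangle$ and the variables with new named sets. Let $\Gamma_\sigma$ be $\Gamma(\delta_0)$ together with
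$$W\subseteq\mathrm{some}(G-\psi'),$$
with the axioms for $\approx$ extended to the new names. Put $\Sigma_\sigma=\Sigma(\Gamma_\sigma)$.

Suppose that $\Sigma_\sigma$ has a model that is not relational. By Lemma 5.1(b), some nonprincipal ultrafilter structure satisfies $\Gamma_\sigma$. Passing to a component, we may assume that it is connected. By Theorem 4.4, $\delta_0$ is valid in its core. Since $S[G]\subseteq G$, the added axiom shows that $\psi_\sigma$ is not valid in the core. So $\sigma$ is not valid. This proves (a).

Suppose that $\sigma$ is not valid. Choose a frame in which $\delta_0$ is valid and $\psi_\sigma$ is not. Let $\mathcal S$ be the structure that Theorem 4.4 provides for this frame, and interpret the new names by a valuation refuting $\psi_\sigma$. Then $M(\mathcal S)$ satisfies $\Sigma_\sigma$ by Lemma 5.1(a). Agent 2's filter at $o^\bullet$ is proper and contains countably many sets with empty intersection. This proves (b).

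For the reduction in the other direction, a second-order sentence can say that a binary relation makes one set the full power set of another. With the operators given as functions on the power set, it can also say that a given finite set of axioms implies A5. ∎

**Corollary 5.3:**

*(a) There is a two-agent system that, provably in ZFC, is set-theoretically complete if and only if the continuum hypothesis holds. There is another that is set-theoretically complete if and only if there is no measurable cardinal.*

*(b) There is a two-agent system that is not set-theoretically complete, although all its models with fewer than $\beth_\omega$ worlds are relational.*

*(c) There is a set-theoretically complete two-agent system $\Sigma$ such that some $\Sigma$-algebra is not completely additive.*

**Proof:** For (a), each of the two statements is provably equivalent to the validity of a second-order sentence, and Theorem 5.2 is a theorem of ZFC.

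For (b), the set of systems that have a nonrelational model with fewer than $\beth_\omega$ worlds is first-order definable in the level $V_{\omega+\omega}$ of the cumulative hierarchy. If (b) failed, second-order validity would therefore be definable there. But $V_{\omega+\omega}$ is characterized up to isomorphism by a second-order sentence. So its own first-order theory would be definable in it, contradicting Tarski's theorem.

For (c), complete additivity is a first-order property [Holliday and Litak 2019]. So the systems all of whose algebras are completely additive form a recursively enumerable set. All of them are set-theoretically complete, and by Theorem 5.2 the set-theoretically complete systems are not recursively enumerable. ∎

Our coding uses worlds at which agent 2's beliefs are inconsistent. If the language has names $Z$ and $Z'$ for two events, Theorem 5.2 also holds with **S4** or **KD45** in place of **K45**. To see this, give agent 2 a new operator $P'$, and read $P_2E$ in $\Sigma_\sigma$ as an abbreviation for $\neg Z\cap P'(E-Z')$. Then add either **S4** for $P'$ and $P'E=E\cup P_2E$, or **KD45** for $P'$ and $P'E=(Z\cap E)\cup P_2E$. Each of $P'$ and $P_2$ preserves arbitrary (or countable) unions if the other does. In $M(\mathcal S)$ the new axioms hold if we take $Z=K_2\emptyset$ and $Z'=D$, and define $P'$ by the added equation.

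### 5.3 First-Order Logic

A first-order modal language can be interpreted in any of our models; this is constant-domain neighborhood semantics [Arló-Costa and Pacuit 2006]. Fix a nonempty domain of individuals. An $n$-ary predicate ($n\geq0$) assigns an event to each $n$-tuple of individuals, and $\exists$ is interpreted as union. A formula is valid in a model if its value is $W$ for all domains, interpretations, and assignments.

**Theorem 5.4:** *There is a fixed two-agent system $\Sigma_0$ with the following property. The set of first-order formulas valid in its relational models is recursively enumerable, while the set valid in all its models is many-one equivalent to second-order validity.*

**Proof:** Let $\Sigma_0=\Sigma(\Gamma(\delta_0))$. By Sahlqvist's theorem, its frames are defined by a first-order sentence. So the first claim follows from the standard translation into two-sorted first-order logic. The upper bound in the second claim is proved as in Theorem 5.2.

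For the lower bound, let $\beta$ be the formula $P_2\exists x\,F(x)\wedge\neg\exists x\,P_2F(x)$. Let $\psi''$ be $\psi_\sigma$ with $P$ replaced by $\langle S\rangle$. Let $\rho_\sigma$ be $(\mathrm{some}(G-\psi''))^\#$, with its event variables read as nullary predicates. We claim that $\neg(\beta\wedge\rho_\sigma)$ is valid in all models of $\Sigma_0$ if and only if $\sigma$ is valid.

Suppose that $\beta\wedge\rho_\sigma$ holds at $w$. By $\beta$, agent 2's filter at $w$ is nonprincipal. By Lemma 5.1(b) and Theorem 4.4, $\delta_0$ is valid in the core of the component of $w$. By $\rho_\sigma$, the term $\psi_\sigma$ is not valid in that core. So $\sigma$ is not valid.

Conversely, suppose that $\sigma$ is not valid. Apply Theorem 4.4 to a frame in which $\delta_0$ is valid and $\psi_\sigma$ is not, and let $\mathcal S$ be the resulting structure. In $M(\mathcal S)$, interpret the nullary predicates by a valuation refuting $\psi_\sigma$. Take the domain to be $\mathbb N$, and let $F(n)$ be the set of worlds $\hat y^\bullet$ such that $y\in Y$ has length $n$. Then $\beta\wedge\rho_\sigma$ holds at $o^\bullet$. ∎

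## 6 Conclusion

For one agent with positive introspection, symmetry is the only reason that finitary axioms can imply A5, and it can be detected in frames with at most three worlds. For two agents, no recursively enumerable proof system derives exactly the true statements of the form "these axioms imply A5", even for positive axioms. Unless ZFC is inconsistent, some of these statements are independent of it. Thus, for Sahlqvist axioms, assuming A5 is what keeps reasoning about operators within the reach of first-order logic.

We have not determined the complexity of the problem for one agent without A3. Nor have we settled it for two agents whose beliefs are always consistent, when the language has no named events.
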